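\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Time-uniform kernel density estimates in particle filters with informative observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the filtering density can be estimated from particles with an error that stays small at all times. The signal is an inhomogeneous Markov chain in $\R^d$ with bounded mean one-step prediction error. It is observed in additive noise whose density is positive, decays suitably and has a zero-free Fourier transform. Errors are averaged over the observations. No mixing, continuity or density is required of the transition kernels. We show that a suitably tuned particle filter with two bandwidths converges in $L_1$, uniformly in time, if and only if the filtering densities are $L_1$-equicontinuous in mean. For Gaussian observation noise and filtering densities whose Sobolev norms of order $\beta$ are bounded in mean, the uniform error is $O((\log n)^{-\beta/2})$. Over this class, no method that accesses the signal through $n$ simulated transitions per step has a better rate, even for one smooth test function. The criterion extends to bounded, uniformly observable signals under a continuity condition. We also give a sufficient condition for the Sobolev bound.
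\end{abstract}

\section{Introduction}

A particle filter represents the filtering distribution by finitely many atoms, and kernel smoothing turns them into an estimate of the filtering density $p_t$. Such estimates were studied in \cite{MOL,LO,Kunsch,CM,Coufal}. Using Fourier analysis, Coufal \cite{Coufal} bounded their mean integrated squared error (MISE) by
$$
C\,(L_t+c_t)^2\,n^{-2\beta/(2\beta+d)}.
$$
Here $n$ is the number of particles, $L_t$ is the Sobolev constant of order $\beta$ of $p_t$, and $c_t$ is the error constant of the filter. That paper ends with two difficulties. The available bound on $c_t$ grows exponentially with $t$, and conditions that keep $L_t$ bounded are left for future work.

The known ways of controlling the error over time restrict the dynamics of the signal. Mixing transition kernels are used in \cite{DG,LO,Kunsch}. The truncated filters of \cite{OR,HC} need a high signal-to-noise ratio. The asymptotic variance is bounded in \cite{Whiteley,DMO} under drift or local Doeblin conditions, and time averages are treated in \cite{vH3} for ergodic signals. The recent theory of Del Moral and Gerber \cite{DelMoralGerber} allows unstable signals, under a local minorization and a compatibility condition on the observation record.

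We show that, when the observations are informative, regularity of the exact filtering densities can replace these conditions. We also determine what this regularity is worth in terms of a rate. There are two main results. Both concern errors averaged over the observations, under assumptions (A1) and (A2) of Section~\ref{s2}.

The first is a criterion (Theorem~\ref{crit}). A particle filter that resamples from kernel estimates can be tuned to converge in $L_1$, uniformly in time, exactly when the filtering densities are equicontinuous in mean. If they are not, no kernel estimate with a time-independent kernel converges uniformly, however its centres are chosen. The signal may be deterministic, discontinuous or unstable. In particular, a mean square bound on $L_t$ suffices for the MISE to vanish uniformly in time.

The second is the optimal rate in Gaussian observation noise (Theorem~\ref{minimax}). Consider the inhomogeneous signals whose filtering densities have $\beta$ derivatives bounded in mean, and all methods that may simulate $n$ transitions per step. The minimax time-uniform error has order $(\log n)^{-\beta/2}$, both for the whole density in $L_1$ and for the integral of one fixed smooth function. The minimax time-averaged MISE has order $(\log n)^{-\beta}$. Our filter attains these rates without knowing $\beta$.

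Several ingredients are borrowed. Resampling from a kernel estimate is the regularization of \cite{MOL,LO}. We also use flat-top kernels \cite{PR} and defensive mixtures \cite{Hesterberg}. The entropy bound on prediction errors comes from \cite{COC}. Van Handel \cite{vH1} used deconvolution to prove that the exact filter is weakly stable for every signal when the observations are informative, and this is the closest precedent for our argument. What we add is the algorithm with two bandwidths, an analysis that needs regularity of the exact filter only, and the lower bound.

Sections~\ref{s2} and~\ref{s3} prepare the filtering and kernel tools. Section~\ref{s4} proves the criterion and extends it to partial observations. Section~\ref{s5} finds the optimal rate, and Section~\ref{s6} gives a condition that keeps the Sobolev norms bounded. Examples and a conclusion follow in Sections~\ref{s7} and~\ref{s8}.

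\section{Particle filter}\label{s2}

We identify densities with measures. The symbol $\|\cdot\|_1$ denotes both the $L_1$ norm and the total variation norm, and $\F$ is the Fourier transform. Constants $c,C>0$ may change from line to line. They never depend on time or on the parameters of the algorithm.

\subsection{Filtering problem}

The signal $(X_t)_{t\ge0}$ is a Markov chain in $\R^d$ with initial law $\pi_0$ and Borel transition kernels $Q_t$, $t\ge1$. The observations are
\begin{equation}\label{obs}
Y_t=X_t+V_t,\qquad t\ge1,
\end{equation}
where the $V_t$ are i.i.d.\ with density $g$ and independent of the signal. An observation $HX_t+V_t$ with an invertible matrix $H$ reduces to (\ref{obs}). The filtering distribution $\pi_t$ is the law of $X_t$ given $Y_{1:t}$, and $p_t$ is its density when it has one. Except in Section~\ref{partial}, we assume the following.

\begin{itemize}
\item[(A1)] $0<g(v)\le C(1+|v|)^{-d-2}$ for all $v$, and $\F[g]$ has no zeros.
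\item[(A2)] There are $B<\infty$ and functions $m_t$ of $Y_{1:t-1}$ such that $\E|X_t-m_t|\le B$ for all $t\ge1$.
\end{itemize}

The algorithm does not use $m_t$. Assumption (A2) holds, for instance, if $X_t=f_t(X_{t-1})+\xi_t$ with $\E|X_0|<\infty$, $\E|\xi_t|\le C$ and
\begin{equation}\label{coarse}
|f_t(x)-f_t(x')|\le C(1+|x-x'|).
\end{equation}
One takes $m_1=f_1(0)$ and $m_t=f_t(Y_{t-1})$ for $t\ge2$.

\subsection{Filtering equations}

Write $g_y(x)=g(y-x)$. Fix a starting time $s$ and a probability measure $u$. For $y=(y_{s+1},\dots,y_t)$ define
\begin{equation}\label{sigma}
\sigma_s[u]=u,\qquad \sigma_t[u]=g_{y_t}\cdot(\sigma_{t-1}[u]\,Q_t).
\end{equation}
As a function of $y$, the mass $\|\sigma_t[\pi_s]\|_1$ is the density of $Y_{s+1:t}$ given $Y_{1:s}$. Normalizing $\sigma_t[\pi_s]$ gives $\pi_t$.

\begin{lemma}\label{basic}
For a finite signed measure $\sigma$,
\begin{equation}\label{contr}
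\int\|g_y\cdot(\sigma Q_t)\|_1\,dy\le\|\sigma\|_1 .
\end{equation}
For nonzero finite positive measures $\sigma,\sigma'$,
\begin{equation}\label{norm}
\|\sigma\|_1\left\|\frac{\sigma}{\|\sigma\|_1}-\frac{\sigma'}{\|\sigma'\|_1}\right\|_1\le2\|\sigma-\sigma'\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem the left side of (\ref{contr}) equals $\|\sigma Q_t\|_1$. The left side of (\ref{norm}) is at most $\|\sigma-\sigma'\|_1+\bigl|\|\sigma\|_1-\|\sigma'\|_1\bigr|$.
\end{proof}

\subsection{One cycle of the particle filter}\label{cycle}

A cycle starts from a \emph{resampling distribution} $u_{t-1}$, with $u_0=\pi_0$. It draws $x^1,\dots,x^n$ independently from $u_{t-1}$, moves them independently to $\bar x^i_t\sim Q_t(x^i,\cdot)$, and forms
$$
\pi^n_t=\frac{\sum_i g(Y_t-\bar x^i_t)\,\delta_{\bar x^i_t}}{\sum_i g(Y_t-\bar x^i_t)} .
$$
The standard filter continues with $u_t=\pi_t^n$. We choose $u_t$ differently in Section~\ref{s4}.

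\section{Kernel methods}\label{s3}

\subsection{Two kernels and their bias}

Let $K$ be the standard normal density and $K_h=h^{-d}K(\cdot/h)$. Fix an even Schwartz function $W$ such that $0\le\F[W]\le1$, $\F[W](\omega)=1$ for $|\omega|\le1$, and $\F[W](\omega)=0$ for $|\omega|\ge2$. Put $W_N=N^dW(N\,\cdot)$. When the filtering densities exist, set
\begin{gather*}
\Omega(z)=\sup_{t\ge1}\E\|p_t(\cdot+z)-p_t\|_1,\\
b(h)=\sup_{t\ge1}\E\|p_t-K_h*p_t\|_1,\qquad
\rho(N)=\sup_{t\ge1}\E\|p_t-W_N*p_t\|_1 .
\end{gather*}
Both kernels integrate to one, so
\begin{equation}\label{bias}
b(h)\le\int K_h(z)\Omega(z)\,dz,\qquad \rho(N)\le\int|W_N(z)|\Omega(z)\,dz .
\end{equation}

\begin{definition}
The filtering densities are \emph{equicontinuous in mean} if $\Omega(z)\to0$ as $z\to0$. For an integer $\beta\ge1$, $L>0$ and $\ell\in\{1,2\}$, the class $\cS_\ell(\beta,L)$ consists of the signals that satisfy \textnormal{(A2)} with $B=L$ and whose filtering densities exist and satisfy
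$$
\E\|D^\beta p_t\|_\ell^\ell\le L^\ell\qquad\text{for all }t\ge1 .
$$
\end{definition}

Here $D^\beta p$ is the tensor of derivatives of order $\beta$, with its Euclidean norm. For $\ell=1$ it may be a measure. By Plancherel's formula, $\|D^\beta p_t\|_2$ is the smallest Sobolev constant $L_t$ in the sense of \cite{Coufal}. We will use the standard interpolation inequality
\begin{equation}\label{interp}
\|D^jp\|_1\le\epsilon\|D^\beta p\|_1+C_\epsilon\|p\|_1,\qquad 0\le j<\beta,\quad\epsilon>0 .
\end{equation}

\begin{lemma}\label{sob}
On both classes, $\Omega(z)\le C|z|^{2/(d+2)}$. On $\cS_1(\beta,L)$ we have $\rho(N)\le CN^{-\beta}$. On $\cS_2(\beta,L)$ we have $\E\|p_t-W_N*p_t\|_2^2\le L^2N^{-2\beta}$.
\end{lemma}

\begin{proof}
A density $p$ satisfies $\|Dp\|_\ell\le C(1+\|D^\beta p\|_\ell)$. For $\ell=1$ this follows from (\ref{interp}), and for $\ell=2$ from $|\F[p]|\le1$. Hence $\E\|p_t(\cdot+z)-p_t\|_\ell\le C|z|$. As $\Omega\le2$, this gives the first claim for $\ell=1$. For $\ell=2$ and $r>0$,
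\begin{align*}
\|p_t(\cdot+z)-p_t\|_1&=2\int\bigl(p_t-p_t(\cdot+z)\bigr)^+\\
&\le2\int_{|x-Y_t|>r}p_t+Cr^{d/2}\|p_t(\cdot+z)-p_t\|_2 .
\end{align*}
The first term has mean $2P(|V_t|>r)\le C/r$. Take $r=|z|^{-2/(d+2)}$.

The second claim follows from Taylor's formula, because all moments of $W$ of positive order vanish. The third follows from Plancherel's formula and $|1-\F[W_N](\omega)|\le(|\omega|/N)^\beta$.
\end{proof}

\subsection{Fourier analysis}

Wiener's lemma \cite[Chapter~1]{RS} states that if $g\in L_1$ and $\F[g]$ has no zeros on a compact set, then $1/\F[g]$ agrees on this set with the transform of an $L_1$ function. Under (A1) there is therefore $\phi_N\in L_1$ with $\phi_N*g=W_{4N}$. Put $\Gamma_N=\|\phi_N\|_1\ge1$.

The next lemma says that two laws which predict the observation alike have updates with similar low frequencies.

\begin{lemma}\label{deconv}
If $\Delta$ is the difference of two probability measures, then
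$$
\int\|W_N*(g_y\Delta)\|_1\,dy\le C\,\Gamma_N\|g*\Delta\|_1+C\|g-W_N*g\|_1 .
$$
\end{lemma}

\begin{proof}
The left side is the $L_1(dx\,dy)$ norm of $\int W_N(x-z)g(y-z)\Delta(dz)$. Replacing $g$ by $\tilde g=W_N*g$ changes it by at most $2\|W\|_1\|g-\tilde g\|_1$. After the substitution $y=x+v$, the new norm is
$$
\int\|F_v*\Delta\|_1\,dv,\qquad F_v(x)=W_N(x)\tilde g(x+v).
$$
The transform of $F_v$ vanishes for $|\omega|>4N$. Thus $F_v=F_v*W_{4N}=F_v*\phi_N*g$, and $\|F_v*\Delta\|_1\le\|F_v\|_1\Gamma_N\|g*\Delta\|_1$. Finally, $\int\|F_v\|_1dv\le\|W\|_1^2$.
\end{proof}

For standard normal $g$ and $N\ge1$ we have
\begin{equation}\label{gauss}
\Gamma_N\le Ce^{33N^2},\qquad\|g-W_N*g\|_1\le Ce^{-N^2/4}.
\end{equation}
To see this, use $\|\phi\|_1\le C\sum_{j\le d}\|D^j\F[\phi]\|_2$. The transform of $\phi_N$ is $\F[W](\omega/4N)e^{|\omega|^2/2}$ and vanishes for $|\omega|>8N$. That of $g-W_N*g$ is $(1-\F[W](\omega/N))e^{-|\omega|^2/2}$ and vanishes for $|\omega|<N$.

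\section{Particle filter and kernel methods}\label{s4}

Our filter has three parameters besides $n$: a narrow bandwidth $h\le1$, a wide bandwidth $1/N\le1$, and an integer block length $k\ge2$.

\begin{itemize}
\item\textbf{0. renewal times.} For $j\ge1$, draw $\tau_j$ uniformly from $\{(j-1)k+1,\dots,jk\}$, independently of everything else. Put $\tau_0=0$ and $u_0=\pi_0$.
\item\textbf{1. sampling.} At time $t$, compute $\pi^n_t$ from $u_{t-1}$ as in Section~\ref{cycle}.
\item\textbf{2. estimation.} Output the kernel estimate $\hat p^n_t=K_h*\pi^n_t$.
\item\textbf{3. resampling distribution.} If $t$ is not a renewal time, put $u_t=\hat p^n_t$. If it is, put
$$
u_t=\Bigl(1-\frac1k\Bigr)\frac{(W_N*\hat p^n_t)^+}{\|(W_N*\hat p^n_t)^+\|_1}+\frac1k\,g(Y_t-\cdot).
$$
\end{itemize}
\centerline{\small Algorithm 1. The particle filter with two bandwidths.}
\medskip

The narrow kernel makes the error grow at most linearly in time. The observations correct its low frequencies at most times, although possibly not at a prescribed time. The wide kernel, applied at a random time, removes the remaining frequencies.

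\subsection{Convergence of kernel density estimates}

Suppose that the filtering densities exist, and define
\begin{equation}\label{E}
\begin{split}
\cE={}&k\,b(h)+b(k^{-1/(2d)})+k^{-1/(2d+2)}+\frac{k^{d+3}}{\sqrt{nh^d}}\\
&+\Gamma_N\sqrt{\frac{\log k}{k}}+\|g-W_N*g\|_1 .
\end{split}
\end{equation}
In this subsection the constants depend only on $d,g,W$ and $B$.

We first study a run without renewals. Fix $s\ge0$. Let $u$ be a probability measure that depends on $Y_{1:s}$ and on random numbers independent of the model. Let $\hat p_{t|s}$, $t>s$, be the estimates obtained from $u_s=u$ with fresh random numbers and no further renewal.

We condition on $Y_{1:s}$ and $u$, and treat $y=(y_{s+1},\dots,y_t)$ as a variable. The symbol $\E_*$ denotes the mean over the fresh random numbers. Besides (\ref{sigma}), consider
\begin{gather*}
\sigma^h_s[u]=u,\qquad\sigma^h_t[u]=K_h*\bigl(g_{y_t}\cdot(\sigma^h_{t-1}[u]\,Q_t)\bigr),\\
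\sigma^n_s=u,\qquad\sigma^n_t=Z_t\,\hat p_{t|s},\qquad
Z_t=\prod_{r=s+1}^t\frac1n\sum_{i=1}^n g(y_r-\bar x^i_r).
\end{gather*}
The measures $\sigma^h_t[u]$ solve the filtering equations of the \emph{smoothed model}, in which noise with density $K_h$ is added to the state after each observation.

Let $A_t$ be the set of $y$ such that $|y_r-m_r|\le k^2$ for $s<r\le t$. By (A2) and Markov's inequality,
\begin{equation}\label{At}
P(Y_{s+1:t}\notin A_t)\le C/k\qquad\text{for }s<t\le s+2k .
\end{equation}

\begin{lemma}\label{accum}
For $s<t\le s+2k$,
\begin{align}
\E\int\|\sigma^h_t[\pi_s]-\sigma_t[\pi_s]\|_1\,dy&\le2k\,b(h),\label{a1}\\
\int_{A_t}\E_*\|\sigma^n_t-\sigma^h_t[u]\|_1\,dy&\le Ck^{d+1}(nh^d)^{-1/2},\label{a2}\\
\E\|\hat p_{t|s}-p_t\|_1&\le2\,\E\|u-\pi_s\|_1+C\cE .\label{a3}
\end{align}
\end{lemma}

\begin{proof}
Omitting the argument $\pi_s$, we have
$$
\sigma^h_t-\sigma_t=K_h*\bigl(g_{y_t}\cdot((\sigma^h_{t-1}-\sigma_{t-1})Q_t)\bigr)+(K_h*\sigma_t-\sigma_t).
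$$
By (\ref{contr}), the first term contributes at most the error at time $t-1$. The second contributes $\E\|K_h*p_t-p_t\|_1\le b(h)$. Induction gives (\ref{a1}).

For (\ref{a2}), put $F(x,y_t,z)=K_h(x-z)g(y_t-z)$. Given the earlier particles, the $\bar x^i_t$ are i.i.d.\ with a law $\mu$ that does not depend on $y_t$, and
$$
\sigma^n_t-K_h*\bigl(g_{y_t}\cdot(\sigma^n_{t-1}Q_t)\bigr)
=Z_{t-1}\Bigl(\frac1n\sum_iF(\cdot,y_t,\bar x^i_t)-\int F(\cdot,y_t,z)\mu(dz)\Bigr).
$$
At each $(x,y_t)$, the bracket has conditional mean absolute value at most $(n^{-1}\int F^2d\mu)^{1/2}$. Integrate over $x\in\R^d$ and $|y_t-m_t|\le k^2$, and apply the Cauchy--Schwarz inequality with the weight $(1+|x-y_t|)^{d+1}$. By (A1) the result is at most
$$
\frac{Ck^d}{\sqrt n}\Bigl(\iint(1+|x-v|)^{d+1}K_h(x)^2g(v)^2\,dx\,dv\Bigr)^{1/2}\le\frac{Ck^d}{\sqrt{nh^d}} .
$$
Integrating out $y_{t-1},\dots,y_{s+1}$ in this order shows that $\int\E_*Z_{t-1}\,dy=1$. Since $A_t\subset A_{t-1}\times\R^d$, induction with (\ref{contr}) gives (\ref{a2}).

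By (\ref{contr}) again, $\int\|\sigma^h_t[u]-\sigma^h_t[\pi_s]\|_1dy\le\|u-\pi_s\|_1$. By (\ref{norm}) and (\ref{At}),
$$
\E\|\hat p_{t|s}-p_t\|_1\le\frac Ck+2\,\E\int_{A_t}\E_*\|\sigma^n_t-\sigma_t[\pi_s]\|_1\,dy .
$$
The triangle inequality now gives (\ref{a3}).
\end{proof}

The next lemma does not require $u$ to be close to $\pi_s$.

\begin{lemma}\label{recover}
If $s\ge1$ and $u$ is a density with $u\ge g(Y_s-\cdot)/k$, then
$$
\frac1k\sum_{t=s+1}^{s+2k}\E\|W_N*(\hat p_{t|s}-p_t)\|_1\le C\cE .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: domination.} Put $e=\int(p_s-k^2u)^+$ and $u'=\min(p_s,k^2u)+eu$. Then $u'$ is a density, $u'\le(k^2+1)u$, and $\|u'-p_s\|_1\le2e$. Since $k^2u\ge k\,g(Y_s-\cdot)$,
$$
\E e\le\E\int(p_s-\sqrt k)^++P\bigl(g(V_s)<k^{-1/2}\bigr).
$$
For $\eta=k^{-1/(2d)}$ we have $K_\eta*p_s\le\sqrt k$, so the first term is at most $b(\eta)$. The second is at most $Cr^dk^{-1/2}+C/r$ for every $r>0$. Taking $r=k^{1/(2d+2)}$ gives $\E e\le C\cE$.

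\emph{Step 2: change of measure.} Let $P^u$ and $P'$ be the laws of the observations in the smoothed model started from $u$ and from $u'$. Let $\E'$ be the mean under $P'$, and let $\nu_t,\nu'_t$ be the normalizations of $\sigma^h_t[u],\sigma^h_t[u']$. Linearity gives $P'\le(k^2+1)P^u$. Put
$$
d_t=\int\|\sigma^h_t[u']-\sigma_t[p_s]\|_1\,dy .
$$
By (\ref{contr}), (\ref{a1}) and Step~1, $\E d_t\le C\cE$. The true conditional law of $Y_{s+1:t}$ is within $d_t$ of its law under $P'$ in total variation norm. Moreover, (\ref{norm}) and (\ref{a2}) give
$$
\E'\|\nu'_t-p_t\|_1\le2d_t,\qquad
\E'\bigl[1_{A_t}\E_*\|\hat p_{t|s}-\nu_t\|_1\bigr]\le C(k^2+1)\frac{k^{d+1}}{\sqrt{nh^d}} .
$$
The norm in the statement is bounded by $2\|W\|_1$. We discard the complement of $A_t$ by (\ref{At}), pass to $P'$, and obtain
\begin{equation}\label{reduce}
\E\|W_N*(\hat p_{t|s}-p_t)\|_1\le C\cE+\E\,\E'\|W_N*(\nu'_t-\nu_t)\|_1 .
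\end{equation}

\emph{Step 3: entropy and deconvolution.} Put $\Delta_t=(\nu'_{t-1}-\nu_{t-1})Q_t$. Let $q_t,q'_t$ be the densities of $y_t$ given the earlier observations under $P^u,P'$. Then $q'_t-q_t=g*\Delta_t$, and the update formula gives
\begin{equation}\label{ident}
q'_t(y_t)(\nu'_t-\nu_t)=K_h*(g_{y_t}\Delta_t)-\bigl(q'_t(y_t)-q_t(y_t)\bigr)\nu_t .
\end{equation}
Convolve with $W_N$, take norms and integrate over $y_t$. Lemma~\ref{deconv} yields
$$
\E'\|W_N*(\nu'_t-\nu_t)\|_1\le C\,\Gamma_N\,\E'\|q'_t-q_t\|_1+C\|g-W_N*g\|_1 .
$$
Write $\mathrm{KL}$ for relative entropy. By Pinsker's inequality, the chain rule and $P'\le(k^2+1)P^u$,
$$
\sum_{t=s+1}^{s+2k}\E'\|q'_t-q_t\|_1^2\le2\sum_{t=s+1}^{s+2k}\E'\,\mathrm{KL}(q'_t\,\|\,q_t)\le2\log(k^2+1).
$$
Hence $k^{-1}\sum_t\E'\|q'_t-q_t\|_1\le C\sqrt{(\log k)/k}$. Inserting these bounds in (\ref{reduce}) proves the lemma.
\end{proof}

\begin{theorem}\label{main}
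Assume \textnormal{(A1)}, \textnormal{(A2)} and that the filtering densities exist. Then Algorithm~1 satisfies
\begin{align}
\sup_{t\ge1}\E\|\hat p^n_t-p_t\|_1&\le4\rho(N)+C\cE,\label{m1}\\
\sup_{T\ge1}\frac1T\sum_{t=1}^T\E\|W_N*(\hat p^n_t-p_t)\|_1&\le C\cE,\label{m2}
\end{align}
where $\cE$ is given by \textnormal{(\ref{E})} and $C$ depends only on $d,g,W,B$.
\end{theorem}

\begin{proof}
Condition on $\tau_0,\dots,\tau_{j-1}$ and put $s=\tau_{j-1}$. For $s<t\le\tau_j$ the output equals $\hat p_{t|s}$. The time $\tau_j$ is independent of this run and uniform on $k$ points of $\{s+1,\dots,s+2k\}$. Therefore
$$
\E\|W_N*(\hat p^n_{\tau_j}-p_{\tau_j})\|_1\le C\cE .
$$
For $j\ge2$ this is Lemma~\ref{recover}, and for $j=1$ it is (\ref{a3}) with $u=\pi_0$.

If $\int v=1$ and $p$ is a density, then $\|v^+/\|v^+\|_1-p\|_1\le\|v-p\|_1$. Indeed, passing to $v^+$ lowers the distance by $\|v^-\|_1$, and normalizing raises it by at most $\|v^+\|_1-1=\|v^-\|_1$. Consequently
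$$
\E\|u_{\tau_j}-\pi_{\tau_j}\|_1\le\rho(N)+C\cE+2/k\qquad\text{for all }j\ge0 .
$$
If $t$ lies in the $j$th block, the last renewal before $t$ is $\tau_{j-1}$ or $\tau_j$. Condition on all renewal times and apply (\ref{a3}), bounding the initial error by the sum of the errors at these two times. This gives (\ref{m1}).

In (\ref{m2}), each time $t\le\tau_1$ contributes at most $C\cE$ to the sum, by (\ref{a3}). For $j\ge1$, the times in $(\tau_j,\tau_{j+1}]$ contribute at most $Ck\cE\,P(\tau_j\le T)$, by Lemma~\ref{recover}. It remains to note that $\sum_{j\ge1}P(\tau_j\le T)=T/k$.
\end{proof}

\begin{theorem}\label{crit}
Under \textnormal{(A1)} and \textnormal{(A2)}, the following are equivalent.
\begin{itemize}
\item[\textnormal{(i)}] The filtering densities exist and are equicontinuous in mean.
\item[\textnormal{(ii)}] The parameters $h,N,k$ can be chosen as functions of $n$ so that Algorithm~1 satisfies $\sup_{t\ge1}\E\|\hat p^n_t-\pi_t\|_1\to0$.
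\item[\textnormal{(iii)}] For every $\epsilon>0$ there are a kernel $J\in L_1$ and random probability measures $\mu_t$ with $\sup_{t\ge1}\E\|J*\mu_t-\pi_t\|_1\le\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). By (\ref{bias}), $b(h)\to0$ as $h\to0$ and $\rho(N)\to0$ as $N\to\infty$. Also $\|g-W_N*g\|_1\to0$. The right side of (\ref{m1}) can thus be made arbitrarily small by choosing first $N$, then $k$, then $h$, and then any sufficiently large $n$. A diagonal choice gives (ii).

Clearly (ii) implies (iii). Under (iii), the singular part of $\pi_t$ has mean mass at most $\epsilon$ for every $\epsilon$, so it vanishes. Moreover $\Omega(z)\le2\epsilon+\|J(\cdot+z)-J\|_1$, which gives (i).
\end{proof}

We add two comments.

1) The tuning and the speed of convergence depend on the signal only through $B$ and a bound on $\Omega$. No regularity is required of filters started from wrong initial laws.

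2) By Lemma~\ref{sob}, the convergence is uniform on $\cS_2(\beta,L)$. On this class, for any $M\ge1$, Young's inequality gives
$$
\E\|W_M*\hat p^n_t-p_t\|_2^2\le2L^2M^{-2\beta}+CM^d\,\E\|\hat p^n_t-p_t\|_1 .
$$
Letting $M$ grow slowly with $n$ makes the MISE tend to zero uniformly in time.

\subsection{Extension to partial observations}\label{partial}

Let now $Y_t=H_t(X_t)+V_t\in\R^{d'}$, where the maps $H_t$ have a common Lipschitz constant and $0<g(v)\le C(1+|v|)^{-d'-2}$. Suppose that all measures $Q_t(x,\cdot)$ are carried by one compact set $S$.

Let $P^\nu_{t,r}$ be the law of $Y_{t:t+r}$ when $X_t\sim\nu$. Let $\|\Delta\|_{BL}$ be the supremum of $\int f\,d\Delta$ over $1$-Lipschitz functions with $|f|\le1$. We replace (A1) and (A2) by two conditions. The second is a finite-window form of uniform observability \cite{vH2}.

\begin{itemize}
\item[(O1)] For each $r$, $\sup_{t,x}\|P^{\delta_{x+z}}_{t,r}-P^{\delta_x}_{t,r}\|_1\to0$ as $z\to0$.
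\item[(O2)] For each $\epsilon>0$ there are $r,\Gamma$ such that $\|\nu-\nu'\|_{BL}\le\epsilon+\Gamma\|P^\nu_{t,r}-P^{\nu'}_{t,r}\|_1$ for all $t$ and all laws $\nu,\nu'$ on $S$.
\end{itemize}

For a homogeneous model satisfying (O1), compactness shows that (O2) holds whenever distinct laws on $S$ give distinct laws of the observation sequence.

\begin{theorem}
In this setting, assume \textnormal{(O1)} and \textnormal{(O2)}. In Algorithm~1 use the weights $g(Y_t-H_t(\bar x^i_t))$, and replace $g(Y_t-\cdot)$ in step~3 by $K$. Then statements \textnormal{(i)--(iii)} of Theorem~\ref{crit} are equivalent.
\end{theorem}

\begin{proof}
Only (i)$\Rightarrow$(ii) needs attention. Put $g_y(x)=g(y-H_t(x))$. The preceding proofs change in three places.

First, let $A_t$ be the whole space. In the proof of (\ref{a2}) use the weight $(1+|x|)^{d+1}(1+|y_t-H_t(0)|)^{d'+1}$. As $\bar x^i_t\in S$, each step contributes at most $C(nh^d)^{-1/2}$.

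Second, in Step~1 of Lemma~\ref{recover}, the probability $P(g(V_s)<k^{-1/2})$ becomes $P(K(X_s)<k^{-1/2})$. This is zero for large $k$.

Third, we replace Lemma~\ref{deconv}. The quantity $\int\|W_N*(g_y\Delta_t)\|_1dy$ is the supremum of the $\Delta_t$-integrals of the functions
$$
z\mapsto\iint\psi(x,y)W_N(x-z)g(y-H_t(z))\,dx\,dy,\qquad|\psi|\le1 .
$$
For fixed $N$ these are uniformly bounded and uniformly equicontinuous. So the quantity is at most $\epsilon+C_{N,\epsilon}\|\Delta_t\|_{BL}$.

Let $P^{\nu,h}_{t,r}$ be the analogue of $P^\nu_{t,r}$ in the smoothed model. Removing the $r$ added noises one at a time, starting from the last, we see from (O1) that $\sup_{t,\nu}\|P^{\nu,h}_{t,r}-P^\nu_{t,r}\|_1\to0$ as $h\to0$. By (O2) and (\ref{ident}), there are $r,\Gamma$ depending on $N,\epsilon$ such that, for small $h$,
$$
\E'\|W_N*(\nu'_t-\nu_t)\|_1\le3\epsilon+\Gamma\,\E'\bigl\|P^{\nu'_{t-1}Q_t,h}_{t,r}-P^{\nu_{t-1}Q_t,h}_{t,r}\bigr\|_1 .
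$$
The two laws on the right are the conditional laws of $y_{t:t+r}$ under $P'$ and $P^u$. By the chain rule, their mean relative entropies sum over $t$ to at most $(r+1)\log(k^2+1)$.

Thus (\ref{m1}) holds with the last two terms of (\ref{E}) replaced by $\epsilon+\Gamma\sqrt{(r+1)(\log k)/k}$. Choose $N,\epsilon,k,h,n$ in this order.
\end{proof}

\section{Optimal rate of convergence}\label{s5}

We return to (\ref{obs}) and take $g$ to be the standard normal density. A linear change of coordinates reduces any nondegenerate Gaussian noise to this case.

\begin{definition}
A \emph{simulation-based filter with budget $n$} is a randomized procedure that knows $\pi_0$ and $g$ and accesses the transition kernels only through calls. A call specifies a time $r$ and a point $x$, and returns an independent draw from $Q_r(x,\cdot)$. The output at time $t$ is computed from $Y_{1:t}$ and the calls made so far, of which there are at most $nt$. Calls may be chosen adaptively. Memory and computation are unrestricted.
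\end{definition}

Algorithm~1 and the standard particle filter are of this type. Put $\chi(x)=\tanh x_1$. With infima over all such filters, define
\begin{align*}
R^\chi_n&=\inf\ \sup_{\cS_1(\beta,L)}\ \sup_{t\ge1}\ \E\Bigl|\hat\chi_t-\int\chi\,d\pi_t\Bigr|,\\
R^{L_1}_n&=\inf\ \sup_{\cS_1(\beta,L)}\ \sup_{t\ge1}\ \E\|\hat p_t-p_t\|_1,\\
R^{\mathrm{MISE}}_n&=\inf\ \sup_{\cS_2(\beta,L)}\ \sup_{T\ge1}\ \frac1T\sum_{t=1}^T\E\|\hat p_t-p_t\|_2^2 .
\end{align*}

\begin{theorem}\label{minimax}
Let the observation noise be standard normal. For every integer $\beta\ge1$ there is $L_0=L_0(\beta,d)$ such that, for fixed $L\ge L_0$ and $n\to\infty$,
$$
R^\chi_n\asymp R^{L_1}_n\asymp(\log n)^{-\beta/2},\qquad R^{\mathrm{MISE}}_n\asymp(\log n)^{-\beta}.
$$
These orders are attained by $\int\chi\hat p^n_t$, $\hat p^n_t$ and $W_N*\hat p^n_t$, respectively, where Algorithm~1 is run with
\begin{equation}\label{tuning}
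h=n^{-1/(2d)},\qquad k=\lceil n^{1/(8d(d+3))}\rceil,\qquad N=\max\bigl(1,\tfrac1{10}\sqrt{\log k}\bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
By Lemma~\ref{sob} and (\ref{bias}), $b(h)\le Ch^{2/(d+2)}$ on both classes. By (\ref{gauss}), $\Gamma_N\le Ck^{0.33}$ and $\|g-W_N*g\|_1\le Ck^{-1/400}$. Hence (\ref{tuning}) gives
\begin{equation}\label{poly}
\cE\le Cn^{-c}.
\end{equation}
On $\cS_1(\beta,L)$, (\ref{m1}) and Lemma~\ref{sob} bound the $L_1$ error by $CN^{-\beta}$. Since $|\chi|\le1$, we have $R_n^\chi\le R_n^{L_1}$. On $\cS_2(\beta,L)$,
$$
\E\|W_N*\hat p^n_t-p_t\|_2^2\le2L^2N^{-2\beta}+4N^d\|W\|_\infty\,\E\|W_N*(\hat p^n_t-p_t)\|_1,
$$
and (\ref{m2}) applies.
\end{proof}

For the lower bounds we hide a conserved phase at a frequency that the noise masks. Each observation carries a little evidence about the phase. The direction of that evidence depends on a sign in $Q_t$ which $n$ calls cannot determine. Averaging over such signs is in the spirit of Assouad's method \cite{Tsybakov}.

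\begin{proof}[Proof of the lower bounds]
We take $d=1$. For $d>1$, let the other coordinates be fresh standard normal variables at each time. This multiplies $p_t$ by a known Gaussian factor and changes only constants. Throughout, $n$ is large, and $N$ has a new meaning:
$$
N=4\sqrt{\log n},\qquad\delta=\delta_0/\sqrt n,\qquad T=\lfloor N^{-2\beta}\delta^{-2}\rfloor,\qquad a=\delta\sqrt T .
$$
The constant $\delta_0\le1$ is chosen in Step~3. Note that $N^{-\beta}/2\le a\le N^{-\beta}$, $n^{-2}\le\delta^2$ and $\delta\le a^2$.

\emph{Step 1: the signals.} The \emph{phase} of $x$ is $Nx\bmod2\pi$. For a Schwartz function $v$ let
$$
\Pi[v](\theta)=\frac{2\pi}N\sum_{x\text{ of phase }\theta}v(x)=\sum_{j\in\mathbb Z}\F[v](jN)e^{-\mathrm ij\theta},
$$
where $\F[v](\omega)=\int e^{\mathrm i\omega x}v(x)dx$ and the equality is Poisson's formula. Write $O^*(\epsilon)$ for a function of $\theta$ whose derivatives of orders $0,\dots,\beta$ are bounded by $C\epsilon$.

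If $v$ is a normal density with any mean and variance at least $1/2$, the transforms of $v$ and $v\sin$ at $jN$, $j\ne0$, are at most $e^{-(|j|N-1)^2/4}$ in modulus. As $e^{-N^2/8}=n^{-2}$,
\begin{equation}\label{poisson}
\Pi[v]=1+O^*(n^{-2}),\qquad\Pi[v\sin]=\int v\sin{}+O^*(n^{-2}).
\end{equation}

Fix signs $\varepsilon_1,\dots,\varepsilon_T\in\{-1,1\}$ and let $X_0$ be standard normal. For $t\le T$, a state of phase $\theta$ jumps to a point $x$ of the same phase with probability
$$
\frac{2\pi}{N}\,\frac{g(x)(1+\varepsilon_t\delta\cos\theta\sin x)}{z_t(\theta)} .
$$
By (\ref{poisson}), the normalizing factor is $z_t=1+O^*(n^{-2})$. The phase $\Theta$ of $X_0$ is conserved up to time $T$. Next let $X_{T+1}=\cos(NX_T)+\xi$ with $\xi$ standard normal. All later states are independent standard normal variables.

\emph{Step 2: the filtering densities.} We have $g(x)g(y-x)=q(y)\varphi_y(x)$, where $q$ is the density of $\mathcal N(0,2)$ and $\varphi_y$ that of $\mathcal N(y/2,1/2)$. Put $\zeta(y)=\int\varphi_y\sin=e^{-1/4}\sin(y/2)$ and
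$$
z_{t,y}(\theta)=\Pi[\varphi_y]+\varepsilon_t\delta\cos\theta\;\Pi[\varphi_y\sin]
=1+\varepsilon_t\delta\zeta(y)\cos\theta+O^*(n^{-2}).
$$
Given $\Theta=\theta$, the observations $Y_1,\dots,Y_T$ are independent, with densities $q(y)z_{t,y}(\theta)/z_t(\theta)$. Relative to the uniform law, $\Theta$ has prior density $\Pi[g]$. Taking logarithms shows that its posterior density at time $t\le T$ is
\begin{equation}\label{post}
\lambda_t(\theta)\propto\exp\bigl(M_t\cos\theta+O^*(a^2)\bigr),\qquad
M_t=\delta\sum_{r\le t}\varepsilon_r\zeta(Y_r).
\end{equation}
Therefore
\begin{equation}\label{pt}
\begin{split}
p_t(x)&=\lambda_t(Nx)\,\varphi_{Y_t}(x)\,\frac{1+\varepsilon_t\delta\cos Nx\,\sin x}{z_{t,Y_t}(Nx)}\\
&\propto\varphi_{Y_t}(x)\exp\bigl(M_t\cos Nx+e_t(x)\bigr),
\end{split}
\end{equation}
where $|e_t^{(j)}|\le CN^ja^2$ for $0\le j\le\beta$. Since $N^\beta\le1/a$, it follows that
$$
|p_t^{(j)}(x)|\le C(1+|M_t|/a)^\beta e^{2|M_t|}(1+|x-Y_t/2|)^\beta\varphi_{Y_t}(x),\qquad j\le\beta .
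$$

Given $\Theta$, the variable $M_t/a$ is a sum of at most $T$ independent terms bounded by $T^{-1/2}$. Its mean is $O(a)$, because $\int q\zeta=0$. By Hoeffding's inequality it has Gaussian tails, uniformly in $n$, $t$ and the signs. Hence $\E\|D^\beta p_t\|_\ell^\ell\le C$ for $t\le T$ and $\ell=1,2$.

For $t>T$, $p_t$ is a mixture of normal densities of variance $1/2$, and the same bound holds. Also $\E|X_t|\le C$ for all $t$. Thus all these signals belong to both classes when $L\ge L_0$.

\emph{Step 3: no filter can estimate $M_t$.} Let the signs be independent and uniform. Let $\mathcal H$ be generated by $Y_{1:T+1}$, the random numbers of the filter, and the answers to its calls up to time $T+1$. We claim that there is $c_0>0$ such that
\begin{equation}\label{claim}
P\bigl(|\hat M-M_t|\ge c_0a\bigr)\ge c_0
\end{equation}
for $T/2\le t\le T$ and every $\mathcal H$-measurable $\hat M$.

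Consider an auxiliary law $P_0$ under which the calls are answered as before, but the observations are independent of each other and of the signs. Under $P_0$, let $Y_1,\dots,Y_T$ have density $q$, and let $Y_{T+1}$ have the law that corresponds to a uniform phase. Given $\Theta$ and the signs, the true law of $Y_{1:T}$ has relative entropy at most $CT\delta^2=Ca^2$ with respect to $q^{\otimes T}$. It is conditionally independent of $Y_{T+1}$, and the law of $\Theta$ is within $Cn^{-2}$ of uniform. So the joint laws of the signs and $\mathcal H$ under $P$ and $P_0$ are within $Ca$ in total variation. As $a\to0$, it suffices to prove (\ref{claim}) under $P_0$.

Under $P_0$ the likelihood of the answers is a product in which each factor involves at most one sign. The signs are therefore conditionally independent given $\mathcal H$. Let $\bar\varepsilon_r$ be their conditional means. Relative to the kernel with $\delta=0$, one answer has likelihood ratio $1+O(\delta)$, and hence relative entropy at most $C_1\delta^2$ with an absolute constant $C_1$. There are at most $2nT$ calls. Pinsker's inequality and the chain rule bound the mutual information on both sides:
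$$
\frac12\sum_{r\le T}\E_0\bar\varepsilon_r^2\le I(\varepsilon_{1:T};\mathcal H)\le2nT\,C_1\delta^2=2C_1\delta_0^2T .
$$

The conditional variance of $M_t$ is $v_t=\delta^2\sum_{r\le t}\zeta(Y_r)^2(1-\bar\varepsilon_r^2)\le a^2$. For $t\ge T/2$ and a small absolute constant $\delta_0$,
$$
\E_0v_t\ge a^2\Bigl(\frac12\int q\zeta^2-4C_1\delta_0^2\Bigr)\ge2c_1a^2,\qquad c_1>0 .
$$
Thus $P_0(v_t\ge c_1a^2)\ge c_1$. On this event apply the Berry--Esseen theorem conditionally on $\mathcal H$. Every interval of length $\sqrt{v_t}$ contains $M_t$ with conditional probability at most $(2\pi)^{-1/2}+C\delta/\sqrt{v_t}\le1/2$. This proves (\ref{claim}).

\emph{Step 4: the losses.} By Step~2 we can choose a constant $\Lambda$ so that the event
$$
G_t=\{|M_t|\le\Lambda a,\ |Y_{T+1}|\le\Lambda\}
$$
has probability at least $1-c_0/2$ for every $t\le T$.

Given $\Theta=\theta$ and $Y_{T+1}=y$, the state $X_{T+1}$ has law $\mathcal N((y+\cos\theta)/2,1/2)$. The mean $\Psi_y(\theta)$ of $\chi$ under this law increases strictly with $\cos\theta$. Let $\mu_y$ be the probability measure proportional to $q(y-\cos\theta)\,d\theta$. The posterior law of $\Theta$ at time $T+1$ is proportional to $\lambda_T\mu_y$. By (\ref{post}), on $G_T$ and with $y=Y_{T+1}$,
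$$
\int\chi\,d\pi_{T+1}=\int\Psi_y\,d\mu_y+\gamma(y)M_T+O(a^2),\qquad
\gamma(y)=\mathrm{Cov}_{\mu_y}(\Psi_y,\cos).
$$
The function $\gamma$ is positive and continuous. Apply (\ref{claim}) to $\hat M=(\hat\chi_{T+1}-\int\Psi_yd\mu_y)/\gamma(y)$. With probability at least $c_0/2$, the error of $\hat\chi_{T+1}$ is at least $ca-Ca^2$. The risk averaged over the signs is therefore at least $ca$, and so is the risk for some choice of signs. Hence $R^{L_1}_n\ge R^\chi_n\ge ca$.

Finally put $\psi_t(x)=\varphi_{Y_t}(x)\cos Nx$. Then $\|\psi_t\|_2\ge c$ and $\int\psi_t=O(n^{-2})$. By (\ref{pt}), on $G_t$,
$$
\|p_t-\varphi_{Y_t}-M_t\psi_t\|_2\le Ca^2 .
$$
Apply (\ref{claim}) to $\hat M=\langle\hat p_t-\varphi_{Y_t},\psi_t\rangle/\|\psi_t\|_2^2$. Averaged over the signs, $\E\|\hat p_t-p_t\|_2^2\ge ca^2$ for $T/2\le t\le T$. Averaging over $t$ and then fixing the signs gives $R^{\mathrm{MISE}}_n\ge ca^2$.
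\end{proof}

The theorem calls for three comments.

1) A mean square bound on $L_t$ does not make the polynomial rate of \cite{Coufal} uniform over time and over the class. No simulation-based filter can achieve this.

2) The orders are those of Gaussian deconvolution \cite{CH,Fan}. Here, however, $n$ counts simulations, and each state is observed only once.

3) The difficult signals depend on $n$ and are inhomogeneous in time. The lower bound says nothing about a fixed homogeneous signal, or about methods that can evaluate $Q_t$ exactly.

\section{Sobolev character of filtering densities}\label{s6}

It remains to verify regularity from the model. The persistence argument in \cite{Coufal} bounds $|\F[g_yp]|$ by $\|g\|_\infty|\F[p]|$. This inequality does not hold in general, and we assume smoothness of $g$ instead. The normalizing constants, which obstruct a uniform bound there, cancel when $L_1$ norms are averaged over the observations.

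\begin{theorem}\label{persist}
Let $g\in C^\beta$ have integrable derivatives up to order $\beta$, and let $\pi_0$ have a density with $\|D^\beta p_0\|_1<\infty$. Let the signal stay in a Borel set $S\subset\R^d$. Suppose that there are $\kappa<1$ and $A<\infty$ such that
\begin{equation}\label{LY}
\|D^\beta(pQ_t)\|_1\le\kappa\|D^\beta p\|_1+A
\end{equation}
for all $t$ and all densities $p$ carried by $S$ with $\|D^\beta p\|_1<\infty$. Then the filtering densities exist and $\sup_t\E\|D^\beta p_t\|_1<\infty$.
\end{theorem}

\begin{proof}
We use induction on $t$. Put $\bar p=p_{t-1}Q_t$, which is a density by (\ref{LY}). Given $Y_{1:t-1}$, the observation $Y_t$ has density $g*\bar p$, and $p_t=g_{Y_t}\bar p/(g*\bar p)(Y_t)$. By the Leibniz rule and (\ref{interp}), for every $\epsilon>0$,
\begin{align*}
\E\bigl[\|D^\beta p_t\|_1\mid Y_{1:t-1}\bigr]&=\int\|D^\beta(g_y\bar p)\|_1\,dy\\
&\le\sum_{j=0}^\beta\binom\beta j\|D^j\bar p\|_1\|D^{\beta-j}g\|_1
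\le(1+\epsilon)\|D^\beta\bar p\|_1+C_\epsilon .
\end{align*}
Choose $\epsilon$ with $\kappa'=(1+\epsilon)\kappa<1$. Then $\E\|D^\beta p_t\|_1\le\kappa'\,\E\|D^\beta p_{t-1}\|_1+C$, and the claim follows.
\end{proof}

No relation between the noise level and $\kappa$ or $A$ is needed. Together with (A2), the theorem places the signal in $\cS_1(\beta,L)$ for some $L$.

\section{Examples}\label{s7}

In this section the observation noise is standard normal, $\E|X_0|<\infty$, and $\|D^\beta p_0\|_1<\infty$. Algorithm~1 is tuned by (\ref{tuning}).

\subsection{Signals without transition densities}

Let $X_t=F_tX_{t-1}+\xi_t$, where the matrices $F_t$ are bounded and $\sup_t\|F_t^{-1}\|<1$. The independent noises $\xi_t$ may be discrete, degenerate or zero, provided that $\sup_t\E|\xi_t|<\infty$. A change of variables gives (\ref{LY}) with $\kappa=\sup_t\|F_t^{-1}\|^\beta$ and $A=0$.

Next let $X_t=f_t(X_{t-1})$ stay in a compact interval. Take the $f_t$ from a finite family of piecewise $C^2$ maps with $\inf|f'|>2$, extended to $\R$ in any Borel way. The maps may be discontinuous. For $\beta=1$, (\ref{LY}) is the Lasota--Yorke inequality \cite{LasotaYorke}, with $\kappa=2/\inf|f'|$.

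In both cases Theorems~\ref{minimax} and~\ref{persist} give
$$
\sup_t\E\|\hat p^n_t-p_t\|_1\le C(\log n)^{-\beta/2}.
$$

\subsection{Gaussian filtering densities and their mixtures}

Suppose that (A2) holds and that every $p_t$ is a mixture of normal densities with covariance bounded below. As in (\ref{gauss}), $\rho(N)\le Ce^{-cN^2}$. Then (\ref{m1}) and (\ref{poly}) give a polynomial rate,
$$
\sup_t\E\|\hat p^n_t-p_t\|_1\le Cn^{-c}.
$$
This covers $X_t=f_t(X_{t-1})+\xi_t$ with i.i.d.\ nondegenerate Gaussian noise and any Borel maps satisfying (\ref{coarse}), at every signal-to-noise ratio.

It also covers the scalar signal $X_t=2X_{t-1}$ with standard normal $X_0$, for which the Kalman variance decreases to $3/4$. Here the particles of the standard filter remain among the $n$ points $2^tx^i_0$, whose distance from $X_t$ tends to infinity. For every $n$ and every fixed bandwidth, the $L_1$ error of its Gaussian kernel estimate therefore tends to $2$.

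\section{Conclusion}\label{s8}

Under (A1) and (A2), kernel estimates can follow the filtering density over an infinite horizon exactly when the filtering densities are equicontinuous in mean. In Gaussian noise, a Sobolev bound of order $\beta$ yields the uniform $L_1$ rate $(\log n)^{-\beta/2}$, and this is the best rate that simulation can give over the class.

Some questions remain. The sharp MISE rate is proved for time averages; for the supremum over time we prove only convergence. We have not determined the optimal rate when $\F[g]$ decays polynomially. We also do not know whether the regularized filter without renewals satisfies Theorem~\ref{crit}.

\end{document}
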